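\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\plog}{polylog}
\DeclareMathOperator{\diag}{diag}

\title{How Much Deviation Can\\ Efficient Subgroup Discovery Find?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
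Subgroup discovery asks for a region of support at least $\alpha$ on which a target variable deviates most, in Kullback--Leibler (KL) divergence, from its marginal. Recent work reduces this to selecting atoms of a partition, but leaves open whether a near-optimal selection can be found efficiently. We show that it cannot, and we determine what can be found. If the best subgroup has deviation $D$, the deviation that an efficient algorithm can guarantee is
\[
\Theta\big(\alpha\log(1/\alpha)\,(e^{D}-1)\big)
\]
for all small $\alpha$ and all $0<D\le\frac12\log(1/\alpha)-1$. Away from the ends of this range the leading constant is $1$. The algorithm runs in polynomial time, and the matching bound assumes that NP has no randomized quasi-polynomial-time algorithms. In particular, a distribution containing a subgroup with half of the largest possible deviation cannot be told apart from one in which no subgroup of that support deviates appreciably. The main tool is a probabilistically checkable proof with $q$ queries, whose answers form a random affine function on $\F_q$ for satisfiable formulas and are nearly independent otherwise.
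\end{abstract}

\section{Introduction}

Let $X$ be a feature vector and $Y$ a target. A subgroup is a set $Q$ of feature values. Its \emph{support} is $P(X\in Q)$, and its \emph{deviation} is
\[
d(Q)=\mathrm{KL}\big(P(Y\mid X\in Q)\,\|\,P(Y)\big).
\]
The best deviation available at each support forms the Pareto front
\[
d^*(\alpha)=\max\{d(Q):P(X\in Q)\ge\alpha\},
\]
which lies between $0$ and $\log(1/\alpha)$. All logarithms are natural.

\textbf{The selection problem.}
Yang et al.~\cite{yang} study this front when the feature space splits into \emph{atoms} on which the law of $Y$ is constant. They prove that some optimal subgroup consists of whole atoms and at most one partial atom. They also show, by reduction from \textsc{Subset-Sum}, that choosing the best atoms exactly is NP-hard, and so they choose greedily.

\textbf{Research gap.}
The \textsc{Subset-Sum} instances are easy to approximate, and an analyst would gladly give up a hundredth of a nat. The question that matters is different: \emph{if a strongly deviating subgroup of support $\alpha$ exists, how deviating a subgroup can we find?} A single approximation ratio would not answer it, because the worst ratio might occur only when all deviations are too small to be of interest. The answer has to be a function of both the support and the optimal deviation.

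\textbf{Our approach.}
We construct distributions in which each atom points to $q$ target values and $Y$ is one of them, chosen at random. If the $q$ values behave like independent samples, a subgroup has only $\log(1/\alpha)$ nats to spread over them, and its deviation is at most $\log(1/\alpha)/q$. If instead they carry hidden labels that lie on a random line, fixing two labels fixes all $q$, and a strongly deviating subgroup appears. We show that satisfiability reduces to distinguishing these two situations. Gaussian rounding of a convex relaxation matches the resulting gap.

\textbf{Contributions.}
\begin{itemize}[nosep]
\item We determine the efficiently attainable deviation as a function of $\alpha$ and $d^*(\alpha)$, up to half of the largest possible deviation (Theorem~\ref{thm:main}).
\item We rule out additive approximation of the front, even with a greatly relaxed support constraint. We also rule out constant-factor approximation of the weighted scores $P(X\in Q)^\gamma d(Q)$ for $0<\gamma<1$ (Corollaries~\ref{cor:add} and~\ref{cor:weighted}).
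\item We construct a quasi-random probabilistically checkable proof (PCP) for the Reed--Solomon predicate of dimension two (Theorem~\ref{thm:pcp}).
\end{itemize}

\section{Related work}

Subgroup discovery goes back to Kl\"osgen~\cite{klosgen} and Wrobel~\cite{wrobel}. Methods based on KL divergence usually optimize a support-weighted score heuristically~\cite{proenca,xu}. The constrained formulation studied here is that of~\cite{yang}. In the language of pseudorandomness, a small value of $d^*(\alpha)$ says that the channel from $X$ to $Y$ is an extractor with error measured in KL divergence~\cite{agrawal}.

Strong hardness results under a size constraint have typically relied on Feige's hypothesis about random formulas~\cite{feige} or on the Small-Set Expansion hypothesis~\cite{rst,hl}. Very recently, Rashkovits~\cite{rash} derived NP-hardness of a $(1-\delta)$-approximation for densest $k$-subgraph from OpenAI's work on uniform sparsest cut.

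The closest ancestor of our reduction is Khot's quasi-random PCP~\cite{khot}. It has size $2^{n^{\eps}}$, and its $k$ queries all fall in a given half of the proof with probability about $2^{1-k}$ in one case and $2^{-k}$ in the other. We need far stronger completeness: two answers must determine all the others. Such predicates were analysed with Gowers norms by Samorodnitsky and Trevisan~\cite{st}, and with direct sums by Chan~\cite{chan}. Those proof systems use negated or shifted variables, which a subgroup cannot express.

Our construction borrows the idea of using functions that are affine along an expanding set of directions from Mao~\cite{mao}, and is related to Golowich's complexes of low-rank matrices~\cite{golowich}. The reduction to product functions in our soundness proof is in the spirit of the inverse theorems of Bhangale, Khot, Liu and Minzer, surveyed in~\cite{minzer}. The algorithm combines conditioning of semidefinite hierarchies~\cite{brs,rt} with the linear-term analysis of Gaussian rounding~\cite{rietz}.

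\section{Theory}

We give algorithms the true atoms and their exact distributions, so every obstacle below is computational.

\begin{definition}[Instance]
An instance lists atoms $S_1,\dots,S_m$ with rational masses $\pi_i$. For each atom it gives a rational histogram $P_i=P(Y\mid X\in S_i)$ over a common finite set of bins. As in~\cite{yang}, the law of $Y$ is constant on each atom and atoms are divisible. A subgroup is therefore described by the fractions $x\in[0,1]^m$ of the atoms that it contains.
\end{definition}

Atoms and bins can be laid out as intervals, so $X$ and $Y$ may both be one-dimensional. \emph{Quasi-polynomial} time means $2^{\plog n}$. All parameters other than the input size are constants. Proofs are in the appendices.

\textbf{Two fronts that cannot be told apart.}
Our lower bounds all come from one reduction, which controls the whole front.

\begin{theorem}[Gap between Pareto Fronts]\label{thm:gap}
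For every prime $q$ and $\eps\in(0,1)$, a deterministic quasi-polynomial-time reduction maps \textsc{3Sat} formulas to instances with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If the formula is satisfiable, then $d^*\big((1-\eps)t/q^2\big)\ge\log(q/t)-\eps$ for $t=1,\dots,q-1$.
\item If it is unsatisfiable, then $d^*(\alpha)\le(\log(1/\alpha)+\eps)/q$ for all $\alpha\ge\eps$.
\end{enumerate}
Each $P_i$ is uniform on $q$ bins.
\end{theorem}

For example, $q=31$ and $t=10$ show that at support $1\%$ it is hard to distinguish an optimum of $1.13$ nats from one of $0.15$. At support $0.1\%$, the choice $q=331$ and $t=110$ gives $1.10$ nats against $0.021$.

\textbf{The attainable deviation.}
An algorithm \emph{guarantees $\delta$ at $(\alpha,D)$} if, on every instance with $d^*(\alpha)\ge D$, it returns a subgroup of support at least $\alpha$ and deviation at least $\delta$ with probability at least $2/3$. Put
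\[
\tau(\alpha,D)=\alpha\log(1/\alpha)\,(e^D-1).
\]
We write (H) for the assumption that NP is not contained in bounded-error randomized quasi-polynomial time.

\begin{theorem}[Main Result: The Efficiently Attainable Deviation]\label{thm:main}
Fix rational numbers $0<\alpha\le e^{-4}$ and $D>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $D\le\log(1/\alpha)-3\log\log(1/\alpha)$, a randomized polynomial-time algorithm guarantees $(1-o(1))\,\tau(\alpha,D)$. Here $o(1)\to0$ as $\alpha\to0$, uniformly in $D$.
\item If $D\le\frac12\log(1/\alpha)-1$, then under (H) no quasi-polynomial-time algorithm guarantees $11\,\tau(\alpha,D)$.
\item For every $\eta>0$ there is a $C$ such that $11$ can be replaced by $1+\eta$ whenever $C\le D\le\frac12\log(1/\alpha)-C$.
\end{enumerate}
\end{theorem}

At $D=\frac12\log(1/\alpha)-1$, the bound $11\tau$ is below $5\sqrt\alpha\log(1/\alpha)$. The optimum thus tends to infinity while the attainable deviation tends to zero. Neither relaxing the support nor folding it into the score removes the obstacle.

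\begin{corollary}[No Additive Approximation]\label{cor:add}
Assume (H) and let $q$ be a large prime. No quasi-polynomial-time algorithm distinguishes instances with $d^*(1/(2q^2))\ge\log q-1$ from instances with $d^*(e^{-\sqrt q})\le2/\sqrt q$.
\end{corollary}

\begin{corollary}[Support-Weighted Scores]\label{cor:weighted}
Assume (H) and let $0<\gamma<1$. No quasi-polynomial-time algorithm approximates $\max_Q P(X\in Q)^\gamma\,d(Q)$ within a constant factor.
\end{corollary}

Theorem~\ref{thm:gap} rests on the following proof system.

\begin{theorem}[Quasi-Random Lines]\label{thm:pcp}
For every prime $q$ and $\eps>0$, a deterministic quasi-polynomial-time reduction maps a \textsc{3Sat} formula to a finite set $\mathcal V$ and a distribution on tuples $(y_s)_{s\in\F_q}\in\mathcal V^{q}$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If the formula is satisfiable, there is a labeling $\sigma:\mathcal V\to\F_q$ for which $(\sigma(y_s))_s$ is within total variation $\eps$ of $(a+sb)_s$, where $a,b\in\F_q$ are independent and uniform.
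\item If it is unsatisfiable, all functions $f_s:\mathcal V\to[-1,1]$ satisfy
\[
\Big|\E\prod_s f_s(y_s)-\prod_s\E f_s(y_s)\Big|\le\eps .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Why One Half]
The labels in (i) are pairwise independent. They all fall in a set of density $\beta$ with probability at most $\beta^2$. This is why our lower bound stops near $D=\frac12\log(1/\alpha)$.
\end{remark}

\section{Finding a subgroup with the attainable deviation}\label{sec:alg}

For $x\in[0,1]^m$ and a bin $y$ of positive probability, define
\[
s(x)=\sum_i\pi_ix_i,\qquad r_y(x)=\frac{\sum_i\pi_ix_iP_i(y)}{\alpha P(y)},\qquad \Psi(x)=\E_y\Lambda(r_y(x)),
\]
where $\Lambda(r)=r\log r-r+1$ and $y\sim P(Y)$. When $s(x)=\alpha$, the value $\Psi(x)$ is the deviation of $x$. The algorithm has a small accuracy parameter $\zeta=\zeta(\alpha,D)$, and we put $t=\lceil\zeta^{-2}\rceil$.

\textbf{Step 1: Relaxing and conditioning.}
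Split the atoms into pieces of mass at most $\zeta$. Consider sum-of-squares pseudo-expectations $\pE$ of degree $2t+4$ over $x\in\{0,1\}^m$; see~\cite{brs,rt}. If $a_y$ and $v_y$ are the pseudo-mean and pseudo-variance of $r_y(x)$, put
\[
U(\pE)=\E_y\big[\Lambda(a_y)+a_y\log(1+v_y/a_y^2)\big].
\]
A \emph{random conditioning} picks $k\in\{0,\dots,t-1\}$ uniformly, draws $k$ indices from $\pi$, and conditions on values of those variables drawn from their local distribution. Maximize the expected value of $U$ after a random conditioning, subject to $|\pE s(x)-\alpha|\le\zeta$ after every conditioning.

Each conditioning has a mean vector $p$ and a covariance matrix $\Sigma$. Among those with $\sum_{i,l}\pi_i\pi_l\Sigma_{il}^2\le\zeta$, keep the one with the largest $U$.

\textbf{Step 2: Gaussian rounding.}
Write $\Sigma_{il}=\langle w_i,w_l\rangle$ and draw a standard Gaussian vector $G$. Let $I(u)$ be the standard normal density at the $u$-quantile, and set
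\[
u_i=\frac{p_i+\alpha}2,\qquad c=\inf_{0<z\le1}\frac{I((z+\alpha)/2)}{\sqrt z},\qquad \theta_i=\frac{c\,|w_i|}{I(u_i)}\le1 .
\]
Let $B_i$ indicate that $\langle w_i,G\rangle$ lies in its upper tail of probability $u_i$. Put $x_i=u_i+\theta_i(B_i-u_i)$, with $x_i=u_i$ if $w_i=0$. Add or remove mass so that $p$ and $x$ each have support exactly $\alpha$, and return the better one. Repeat this step a constant number of times.

\section{Constructing the hard instances}\label{sec:hard}

Fix a prime $q$, a finite $\F_q$-vector space $H$ and a finite set $\Omega$. A \emph{probe} is any map $\phi:H\to\Omega$. A \emph{probe system} $\mu$ is a distribution on probes. Expectations and $L^p$ norms on $\Omega$ refer to the law of $\phi(h)$, with $\phi\sim\mu$ and $h$ uniform. For $f:\Omega\to\mathbb C$, define the averaged Gowers norm by
\[
\|f\|_{U^j}^{2^j}=\E_{\phi}\,\E_{h_0,\dots,h_j\in H}\prod_{\omega\in\{0,1\}^j}\mathcal C^{|\omega|}f\big(\phi(h_0+\omega_1h_1+\dots+\omega_jh_j)\big),
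\]
where $\mathcal C$ is complex conjugation. Let $\T$ be the unit circle.

\begin{definition}[Expansion and Rigidity]
A probe system is \emph{$\lambda$-expanding} if $\E_\phi|\E_hf(\phi(h))|^2\le\lambda\|f\|_2^2$ whenever $\E f=0$. It is \emph{$(j,\kappa,\lambda)$-rigid} if every $g:\Omega\to\T$ with $\|g\|_{U^j}\ge1-\kappa$ has $\Var g\le\lambda$.
\end{definition}

\textbf{Step 1: A weak gap with strong expansion.}
We first encode a formula so that unsatisfiability gives rigidity, although only with a small $\kappa$.

\begin{proposition}[Construction]\label{prop:base}
Fix $q$, $j$ and $\lambda>0$. From a formula of large size $n$, one can compute in quasi-polynomial time a $\lambda$-expanding probe system with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If the formula is satisfiable, there is a map $\sigma:\Omega\to\F_q$ such that $\sigma\circ\phi$ is affine with probability at least $1-1/n$, and nonconstant with probability at least $1/2$.
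\item If it is unsatisfiable, the system is $(j,\kappa,\lambda)$-rigid with $\kappa=1/\plog n$.
\end{enumerate}
\end{proposition}

The probes that check the formula do not expand, and a subgroup could exploit their local structure. We hide their points among those of more frequent and simpler probes, and hide these in turn. After $O(\log\log n)$ rounds we reach probes built from determinants, which do expand.

\textbf{Step 2: Amplification.}
The product system $\mu^T$ applies $T$ independent probes coordinatewise, giving maps $H^T\to\Omega^T$. Forgetting the order of the coordinates turns weak rigidity into full uniformity.

\begin{proposition}[Amplification]\label{prop:amp}
For every $j\ge1$ and $\eps>0$ there are $\lambda,C>0$ with the following property. Let $\mu$ be $\lambda$-expanding and $(j,\kappa,\lambda)$-rigid with $0<\kappa\le1$, and let $T\ge C/\kappa$. Then every symmetric $f:\Omega^T\to\mathbb C$ with $|f|\le1$ satisfies $\|f-\E f\|_{U^j}\le\eps$.
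\end{proposition}

It is essential that $\lambda$ depends on neither $\kappa$ nor $|\Omega|$, because the construction pays for a smaller $\lambda$ with a smaller $\kappa$.

\section{Conclusion}

Knowing the structure of optimal subgroups does not make near-optimal ones accessible. Even with the true atoms in hand, an optimum of $D$ nats yields a worst-case guarantee of order $\alpha\log(1/\alpha)(e^D-1)$ and no more, throughout the range of Theorem~\ref{thm:main}(b). A better guarantee for greedy selection, or for any other efficient method, must use assumptions beyond the partition model.

\textbf{Limitations and future work.}
Our lower bounds assume (H) rather than $\mathrm P\ne\mathrm{NP}$. We do not prove that $\tau$ is optimal above half of the largest possible deviation, and near the ends of our range we determine it only up to a constant factor. The hard instances use a growing number of bins, so they say nothing about targets with a fixed number of values. The algorithm marks the theoretical limit, and its exponent is too large for practical use.

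\appendix

\section{Proofs of the hardness theorems}

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
Take $j=q-1$, and take $\lambda,C$ from Proposition~\ref{prop:amp} for accuracy $\eps/q$. Pad the formula so that $n$ is large, and apply Proposition~\ref{prop:base}. Let $T=\lceil C/\kappa+\log n\rceil$, and let $\mathcal V$ consist of the multisets of $T$ points of $\Omega$. Draw $\phi\sim\mu^T$ and uniform $h,h'\in H^T$. Let $y_s$ be the multiset of entries of $\phi(h+sh')$. Since $T=\plog n$, this distribution can be listed in quasi-polynomial time.

In the satisfiable case, label a multiset by the sum of the labels of its points. With probability at least $1-T/n-2^{-T}$ over $\phi$, the label of $\phi(h)$ is a nonconstant affine function of $h$. For every such $\phi$, the labels of the $y_s$ form a uniformly random affine function of $s$.

In the unsatisfiable case we use the generalized von Neumann inequality~\cite{tv}. For functions on an $\F_q$-vector space, it states that $|\E_{h,h'}\prod_sf_s(h+sh')|$ is at most the $U^{q-1}$ norm of any one factor, provided the others are bounded by $1$. Replace the $f_s$ by their means one at a time, and average over $\phi$. The total change is at most $\sum_s\|f_s-\E f_s\|_{U^{q-1}}$. Functions of multisets are symmetric, so this sum is at most $\eps$.
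\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Theorem~\ref{thm:pcp} with a sufficiently small error $\eps'$. The atoms are the tuples $(y_s)_s$. The target is $Y=(s,y_s)$ for a uniform $s\in\F_q$.

For (i), fix $A\subset\F_q$ of size $t$, and let $Q$ consist of the tuples with all labels in $A$. The constant affine functions show that $Q$ has support at least $t/q^2-\eps'$. On $Q$, the target always lies in the set $\{(s,y):\sigma(y)\in A\}$, whose marginal probability is at most $t/q+\eps'$. Hence $d(Q)\ge-\log(t/q+\eps')$.

For (ii), let $Q$ have support at least $\alpha\ge\eps$. Let $\varrho_s$ be the density of $y_s$ given $X\in Q$ with respect to the law of $y_s$. Then $0\le\varrho_s\le1/\alpha$ and $\E\varrho_s=1$. By Jensen's inequality and Theorem~\ref{thm:pcp}(ii),
\[
q\,d(Q)=\E\Big[\log\prod_s\varrho_s(y_s)\,\Big|\,X\in Q\Big]
\le\log\frac{\E\prod_s\varrho_s(y_s)}{\alpha}
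\le\log\frac{1+\eps'\eps^{-q}}{\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Put $L=\log(1/\alpha)$. The deviation of a returned subgroup can be evaluated to any fixed accuracy. It therefore suffices to have $d^*(\alpha)\ge D$ in the satisfiable case, and $d^*(\alpha)$ at most a constant strictly below the stated guarantee otherwise.

Suppose $D\ge1$, and put $M=e^{-D}/\alpha\ge e^{D+2}$. Choose a prime $q\in(M/4,M/2)$, and let $t=\lceil qe^{-D}\rceil-1$. Since $qe^{-D}>1$, we have $qe^{-D}/2\le t<qe^{-D}$. Thus $\log(q/t)>D$ and $t/q^2>\alpha$. For small $\eps$, Theorem~\ref{thm:gap} separates $d^*(\alpha)\ge D$ from $d^*(\alpha)\le4\alpha Le^D<7\tau$.

If $D<1$, take the instance for $D=1$ and replace $Y$ by a blank symbol with probability $1-D$. This multiplies every deviation by $D$. The upper bound becomes $4e\,\alpha LD<11\tau$.

For (c), let $\eta'$ be small. When $C$ is large, the prime number theorem gives a prime $q$ strictly between $(1-2\eta')M$ and $(1-\eta')M$. Also $qe^{-D}$ is large, so $t\ge(1-\eta')qe^{-D}$ and again $t/q^2>\alpha$. The upper bound is now $\alpha Le^D/(1-2\eta')$. This is below $(1+\eta)\tau$ for small $\eta'$ and large $C$.
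\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:add} and~\ref{cor:weighted}]
For the first, take $t=1$ and $\eps\le e^{-\sqrt q}$ in Theorem~\ref{thm:gap}.

For the second, take $t=\lfloor q/2\rfloor$ and a small $\eps$. In the satisfiable case the optimal score is at least $\frac12(4q)^{-\gamma}$. In the unsatisfiable case, subgroups of support at least $\eps$ score $O_\gamma(1/q)$. A subgroup of support $\alpha<\eps$ scores at most $\alpha^\gamma\log(1/\alpha)\le1/q$. The ratio between the two cases grows like $q^{1-\gamma}$.
\end{proof}

\section{Analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $L=\log(1/\alpha)$. We write $o_\zeta(1)$ for terms that vanish as $\zeta\to0$, uniformly over instances. At the end, $\zeta$ is chosen to make these terms smaller than $\tau/L$.

We have $0\le r_y\le1/\alpha$ and $\E_y|r_y(x)-r_y(x')|\le\sum_i\pi_i|x_i-x_i'|/\alpha$. Hence adding or removing mass $o_\zeta(1)$ changes $\Psi$ by $o_\zeta(1)$.

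\paragraph{Step 1: The relaxation.}
Scaling a subgroup down preserves its deviation, so the maximum of $\Psi$ on $\{s(x)=\alpha\}$ is at least $D$. As in~\cite{yang}, convexity gives a maximizer with at most one fractional coordinate. Rounding that coordinate gives a feasible Boolean point, at which $U=\Psi\ge D-o_\zeta(1)$.

The integrand of $U$ equals $a\log(b/a)-a+1$, where $a=\pE r_y$ and $b=\pE r_y^2$. This is concave in $(a,b)$. The objective is a sum of perspectives of such functions, so it is concave in the pseudo-moments. It can be maximized to within $\zeta$ in polynomial time.

Conditioning on $x_i$ lowers the expected variance of $x_l$ by $\Sigma_{il}^2/\Sigma_{ii}\ge4\Sigma_{il}^2$. Variances are at most $1/4$, so a random conditioning has $\E\sum\pi_i\pi_l\Sigma_{il}^2\le1/(16t)$. Since $0\le U\le O(L)$, Markov's inequality shows that the selected conditioning exists and has $U\ge D-o_\zeta(1)$.

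\paragraph{Step 2: The rounding.}
Functions of two Gaussians with correlation $\rho$ have correlation at most $|\rho|$. Hence $|\mathrm{Cov}(x_i,x_l)|\le O_\alpha(|\Sigma_{il}|)$, and $\E|s(x)-\alpha|=o_\zeta(1)$.

We claim that $c^2\ge(2-o(1))\alpha L$. Put $u=(z+\alpha)/2$, so that $u^2\ge z\alpha$. If $u\le\alpha L^2$, the asymptotic formula $I(u)^2\sim2u^2\log(1/u)$ gives $I(u)^2/z\ge(2-o(1))\alpha L$. Otherwise $I(u)\ge u/3$ gives $I(u)^2/z\ge u/18\ge\alpha L^2/18$.

By construction $\E[x_iG]=cw_i$. Thus $r=r_y(x)$ has mean $(1+a_y)/2$, and $|\E[rG]|^2=c^2v_y$. The Donsker--Varadhan inequality with a linear test function gives $\E[r\log(r/\E r)]\ge|\E[rG]|^2/(2\E r)$. Therefore
\begin{equation}\label{eq:round}
\E\Psi(x)\ge c^2\,\E_y\frac{v_y}{1+a_y}.
\end{equation}

\paragraph{Step 3: Comparison.}
If $\Psi(p)=\E_y\Lambda(a_y)$ is at least $\tau$, we are done. Suppose it is smaller. Call $y$ \emph{good} if $|a_y-1|\le L^{-1/4}$. Every other bin satisfies $1+a_y=O(\sqrt L)\,\Lambda(a_y)$. Moreover, $\pE x_ix_l\le\pE x_i$ implies $a_y^2+v_y\le a_y/\alpha$, and so $a_y\log(1+v_y/a_y^2)\le(1+a_y)L$.

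The bins that are not good thus contribute $O(\tau L^{3/2})$ to $U$. The assumption on $D$ gives $\tau\le2\min(D,1)/L^2$. Consequently
\[
\E_y\big[1_{\rm good}\,a_y\log(1+v_y/a_y^2)\big]\ge D-o(1)\min(D,1).
\]
Since $\E_ya_y\le1+\zeta/\alpha$, Jensen's inequality with weights $a_yP(y)$ gives
\[
\E_y[1_{\rm good}\,v_y/a_y]\ge(1-o(1))(e^D-1).
\]
By~\eqref{eq:round}, $\E\Psi(x)\ge(1-o(1))\tau$. Deviations are bounded by $L$, so a number of repetitions depending only on $\alpha$ and $D$ achieves $(1-o(1))\tau$ with probability $2/3$.
\end{proof}

\section{Proof of the amplification proposition}

Call the $2^j$ points in the definition of $\|\cdot\|_{U^j}$ a \emph{random cube}. Write $\langle(f_\omega)\rangle$ for the same average with the function $f_\omega$ at vertex $\omega$. The standard properties of Gowers norms~\cite{tv} survive averaging over $\phi$, by the inequalities of H\"older and Minkowski. Thus $\|\cdot\|_{U^j}$ is a seminorm, it is nondecreasing in $j$, and it is at least $|\E f|$. It is multiplicative on tensor products, and $|\langle(f_\omega)\rangle|\le\prod_\omega\|f_\omega\|_{U^j}$. In particular, rigidity for $j$ implies rigidity for smaller orders.

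Any two vertices $u,u'$ of a random cube are independent random points of one probe. The transition operator from $u$ to $u'$ is positive semidefinite, and expansion says that its second eigenvalue is at most $\lambda$. Hence
\begin{equation}\label{eq:mix}
\big|\E\langle f(u),g(u')\rangle-\langle\E f,\E g\rangle\big|\le\lambda\|f\|_2\|g\|_2
\end{equation}
for functions with values in any Hilbert space. The same bound holds for every product system $\mu^n$.

\begin{lemma}[Near Independence]\label{lem:indep}
If $|g_\omega|\le1$ and $\Var g_\omega\le v$ for all $\omega\in\{0,1\}^j$, then
\[
\Big|\langle(g_\omega)\rangle-\prod_\omega\mathcal C^{|\omega|}\E g_\omega\Big|\le C_j(\lambda v+v^{3/2}).
\]
\end{lemma}

\begin{proof}
Split each factor into its mean and its centered part. Terms with one centered factor vanish. Terms with two are at most $\lambda v$ by~\eqref{eq:mix}. Any other term is $O_j(\E[abc])$, where $a,b,c\le2$ are the absolute values of three centered factors. Now $3abc\le(ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}$, and~\eqref{eq:mix} gives
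\[
\E(ab)^{3/2}\le\E a^{3/2}\,\E b^{3/2}+\lambda\sqrt{\E a^3\,\E b^3}\le v^{3/2}+2\lambda v.\qedhere
\]
\end{proof}

Let $F$ be symmetric on $\Omega^T$. For $\psi\in L^2(\Omega^n)$, define $A_\psi F(y)=\E_z\overline{\psi(z)}F(z,y)$, a symmetric function of the remaining coordinates. These operators commute, and they are $L^2$ contractions when $\|\psi\|_2\le1$. Let $\rho_n$ be the positive semidefinite operator with kernel $\rho_n(z,z')=\E_yF(z,y)\overline{F(z',y)}$. Then $\langle\psi,\rho_n\psi\rangle=\|A_\psi F\|_2^2$ and $\tr\rho_n=\|F\|_2^2$.

We use three published facts about finite-dimensional Hilbert spaces. A \emph{state} is a positive semidefinite operator of trace one.
\begin{itemize}[nosep]
\item \emph{De Finetti theorem}~\cite{ckmr}. The marginal on $J$ factors of a permutation-invariant state on $(\mathbb C^d)^{\otimes M}$ is within $4d^2J/M$, in trace norm, of a mixture of states $\sigma^{\otimes J}$.
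\item \emph{Product test}~\cite{hm}. Let $\psi$ be a unit vector in a $b$-fold tensor product. For $S\subseteq[b]$, let $W_S$ swap the factors in $S$ between two copies of that space. If the average over $S$ of $\langle\psi\otimes\psi,W_S(\psi\otimes\psi)\rangle$ is at least $1-\delta$, then $\psi$ has overlap $1-O(\delta)$ with a product of unit vectors. The constant is absolute.
\item \emph{Banach's theorem}~\cite{banach}. The largest overlap of a symmetric tensor with a product of unit vectors is attained at a product of the form $g^{\otimes b}$.
\end{itemize}

\begin{lemma}[Product Structure]\label{lem:product}
For every $\eps\in(0,1)$ there are $c,M>0$ with the following property. Let $T\ge M$, let $F$ be symmetric on $\Omega^T$ with $|F|\le1$, and suppose that $\tr\rho_n^2\ge\eps$ for all $1\le n\le T/2$. Then some $g:\Omega\to\T$ satisfies $\|A_{g^{\otimes n}}F\|_2\ge c$ for all $n\le cT$.
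\end{lemma}

\begin{proof}
Let $\delta$ be a small absolute constant. Choose an even $J$ with $(1-\delta)^{J/2}<\eps^2/10$, then a small $\theta>0$, and then a large $M\ge2J$. Form $M$ disjoint blocks of $b=\lfloor T/M\rfloor$ coordinates. Let $\Pi$ project $L^2(\Omega^b)$ onto the eigenspaces of $\rho_b$ with eigenvalue at least $\theta$. Its rank is at most $1/\theta$, and its range consists of symmetric functions.

\paragraph{Step 1: Only the range of $\Pi$ matters.}
Let $\Xi$ be a function on $J$ blocks with $\|\Xi\|_2\le1$, annihilated by $\Pi$ in one block. We claim that
\begin{equation}\label{eq:mono}
\|A_\Xi F\|_2\le\theta^{1/4}+(2/M+\sqrt\theta)^{1/4}.
\end{equation}
Take the singular value decomposition $\Xi=\sum_as_a\,e_a\otimes r_a$ between that block and the other $J-1$. Each $e_a$ lies in the kernel of $\Pi$, so $\|A_{e_a}F\|_2\le\sqrt\theta$. At most $\theta^{-1/2}$ terms have $s_a^2\ge\sqrt\theta$. By Cauchy--Schwarz they contribute at most $\theta^{1/4}$.

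Let $\Xi'$ be the sum of the remaining terms. Fix $J-1$ blocks. For each of the other $M'\ge M/2$ blocks $i$, let $P_i$ be the rank-one operator $\Xi'\Xi'^*$ acting on block $i$ and the fixed blocks. For $i\ne l$, contracting the fixed blocks in $P_iP_l$ produces the operator $\sum s_a^2e_ae_a^*$. Hence $\|P_iP_l\|\le\sqrt\theta$. By the symmetry of $F$,
\[
M'\|A_{\Xi'}F\|_2^2=\Big\langle F,\sum_iP_iF\Big\rangle\le\Big\|\sum_iP_iF\Big\|_2\le(M'+M'^2\sqrt\theta)^{1/2}.
\]
This proves~\eqref{eq:mono}.

\paragraph{Step 2: One vector serves many blocks.}
A unit top eigenvector $\Xi$ of $\rho_{Jb}$ has $\|A_\Xi F\|_2^2\ge\eps$. The difference $\Xi-\Pi^{\otimes J}\Xi$ is a sum of $J$ vectors covered by~\eqref{eq:mono}. For small $\theta$ and large $M$, the operator $\Pi^{\otimes J}\rho_{Jb}\Pi^{\otimes J}$ therefore has norm at least $\eps/2$.

In each block of the state $\rho_{Mb}/\|F\|_2^2$, apply the channel $\sigma\mapsto\Pi\sigma\Pi\oplus\tr((1-\Pi)\sigma)$. The result is permutation invariant, with local dimension at most $1+1/\theta$. By the de Finetti theorem, $\Pi^{\otimes J}\rho_{Jb}\Pi^{\otimes J}/\|F\|_2^2$ is within $\eps^2/90$ of an operator $\Gamma=\E_\sigma\sigma^{\otimes J}$. Here each $\sigma$ is positive semidefinite on the range of $\Pi$, with trace at most one.

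Thus $\E_{\sigma,\sigma'}(\tr\sigma\sigma')^J=\tr\Gamma^2\ge\eps^2/9$. Fix the best $\sigma'$. By convexity we may replace it with $\psi\psi^*$ for a unit vector $\psi$ in the range of $\Pi$. This gives
\[
\|A_\psi^JF\|_2^2\ge\frac{\eps^2}{10}\|F\|_2^2\ge\frac{\eps^3}{10}.
\]

\paragraph{Step 3: That vector is nearly a product.}
By the choice of $J$, some $i\le J-2$ has $\|A_\psi^{i+2}F\|_2^2\ge(1-\delta)\|A_\psi^iF\|_2^2$. Let $F'$ be $A_\psi^iF$, normalized in $L^2$. It is within $\sqrt\delta$ of $\psi\otimes\psi\otimes A_\psi^2F'$. It is also invariant under every swap $W_S$ between its first two blocks. Hence $\langle\psi\otimes\psi,W_S(\psi\otimes\psi)\rangle\ge1-3\delta$ for every $S$.

By the product test and Banach's theorem, $\psi$ has overlap $1-O(\delta)$ with $g_0^{\otimes b}$ for a unit vector $g_0\in L^2(\Omega)$. For small $\delta$ we get $\|A_{g_0^{\otimes b}}F'\|_2\ge1/2$. Since the operators $A$ are commuting contractions, $\|A_{g_0^{\otimes n}}F\|_2\ge c_1:=(\eps^3/40)^{1/2}$ for all $n\le b$.

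Finally, $|F|\le1$ forces $\|g_0\|_1^b\ge c_1$. Let $g:\Omega\to\T$ be the phase of $g_0$, so that $\langle g,g_0\rangle=\|g_0\|_1$. Then $\|g^{\otimes n}-g_0^{\otimes n}\|_2^2\le2(1-c_1^{n/b})$. This is at most $c_1^2/4$ for $n\le cT$ and small $c$, which gives $\|A_{g^{\otimes n}}F\|_2\ge c_1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
We use induction on $j$. The case $j=1$ is the expansion of $\mu^T$. Let $j\ge2$. After centering and rescaling, it suffices to rule out a symmetric $f$ with $|f|\le1$, $\E f=0$ and $\|f\|_{U^j}\ge\eps$. The constants $\eps_1,\eps_2,c,c'$ and all implied constants below depend only on $j$ and $\eps$.

\paragraph{Step 1: Pass to a dual function.}
Define $F_0$ by requiring $\E[\xi\overline{F_0}]=\langle(\xi,f,\dots,f)\rangle$ for all $\xi$. It is a conditional expectation of a product of values of $f$ and $\bar f$, so it is symmetric and bounded by $1$. Then $F=(F_0-\E F_0)/2$ is symmetric, bounded by $1$ and of mean zero. It satisfies
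\begin{equation}\label{eq:dual}
|\E[\xi\overline F]|\le\tfrac12\|\xi-\E\xi\|_{U^j}\le\|\xi\|_{U^j}\qquad\text{for all }\xi.
\end{equation}
Since $\E[f\overline F]\ge\eps^{2^j}/2$, we have $\|F\|_2\ge\eps^{2^j}/2$. Taking $\xi=F$ in~\eqref{eq:dual} gives $\|F\|_{U^j}^{2^j}\ge\eps_1>0$.

\paragraph{Step 2: Apply the induction hypothesis.}
Restricting one direction of a Gowers average from the whole group to a subgroup $H'$ cannot decrease the average. Indeed, $|\E W|^2\le\E_x|\E_{h\in H'}W(x+h)|^2$ for any function $W$.

Fix $n\le T/2$. Restrict the first direction to the first $n$ coordinates, and the other directions to the last $T-n$. This gives
\[
\eps_1\le\E_{z,z'}\big\|F(z,\cdot)\overline{F(z',\cdot)}\big\|_{U^{j-1}}^{2^{j-1}},
\]
where $z,z'$ are two random points of one probe of $\mu^n$. The function inside the norm is symmetric and bounded by $1$, and its mean is $\rho_n(z,z')$. The induction hypothesis with accuracy $\eps_1/2$ yields $\E|\rho_n(z,z')|\ge\eps_1/2$.

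Now apply~\eqref{eq:mix} to the vector-valued function $z\mapsto F(z,\cdot)\otimes\overline{F(z,\cdot)}$. We obtain $\E|\rho_n(z,z')|^2\le\tr\rho_n^2+\lambda$. Hence $\tr\rho_n^2\ge\eps_2:=\eps_1^2/8$ for small $\lambda$. Let $g$ and $c$ be given by Lemma~\ref{lem:product}.

\paragraph{Step 3: Apply rigidity.}
Let $n=\lfloor cT\rfloor$. Taking $\xi=g^{\otimes n}\otimes A_{g^{\otimes n}}F$ in~\eqref{eq:dual} gives $c^2\le\|g\|_{U^j}^n$. So $\|g\|_{U^j}\ge1-O(1/T)$, which is at least $1-\kappa$ for large $C$. Rigidity gives $v:=\Var g=1-|\E g|^2\le\lambda$. For small $\lambda$, Lemma~\ref{lem:indep} now yields
\[
\|g\|_{U^j}^{2^j}\le1-v+C_j(\lambda+\sqrt\lambda)v\le1-v/2.
\]
Therefore $v=O(1/T)$, with a constant independent of $\lambda$ and $\kappa$.

Take $b=\lfloor c'T\rfloor$ with $c'\le c$ small. Then $g^{\otimes b}$ is within $\sqrt{2bv}\le c/2$ of a constant in $\T$, in the $L^2$ norm. Let $\Phi$ be the average of $F$ over its first $b$ coordinates, viewed as a function on $\Omega^T$. We conclude that $\|\Phi\|_2\ge c/2$. By~\eqref{eq:dual}, $\|\Phi\|_{U^j}\ge\E[\Phi\overline F]\ge c^2/4$.

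\paragraph{Step 4: Apply expansion.}
Fix all coordinates of $\Phi$ but one. The resulting function is either constant, or the conditional expectation given one variable of a symmetric function of $b+1$ independent variables that is bounded by $1$. The $b+1$ such conditional expectations are orthogonal after centering, so its variance is at most $1/b$.

Replace the random cube by $2^j$ independent points, one coordinate at a time. Lemma~\ref{lem:indep} and $\E\Phi=0$ give
\[
\|\Phi\|_{U^j}^{2^j}\le C_jT(\lambda/b+b^{-3/2})=O(\lambda+T^{-1/2}).
\]
For small $\lambda$ and large $C$, this contradicts Step 3.
\end{proof}

\section{Proof of the construction proposition}

Throughout, $q$, $j$ and a rational $\lambda<1$ are fixed, and $n$ is large. Every distribution below is generated by $\plog n$ choices from sets of size $\plog n$, so it can be listed in quasi-polynomial time.

\subsection{A code and its determinantal encoding}

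\begin{lemma}\label{lem:code}
One can compute in quasi-polynomial time a linear code over $\F_q$ of length $2^K$, with $\log n\le K\le\plog n$, whose span over any extension field has the following property. If the formula is satisfiable, some nonzero word has relative weight at most $1/n$. Otherwise every nonzero word has relative weight at least $1/K$.
\end{lemma}

\begin{proof}
For linear codes over $\F_q$, distinguishing minimum distance at most $w$ from minimum distance at least $2w$ is NP-hard under deterministic reductions~\cite{cw,ak}. Distance is multiplicative under tensor products and is unchanged by extending the field. A tensor power of order $\lceil\log_2n\rceil$ therefore gives a gap of $w$ against $nw$, for a new $w$. Pad with zeros to a length $2^{K_0}\ge nw$, where $K_0=O(\log^2n)$.

We now hash as in~\cite{vv}. Let $K_1$ be the least power of two with $K_1\ge K_0+2$. Index the new coordinates by a number $k\in[K_1]$ and an affine map $h:\F_2^{K_0}\to\F_2^{K_1}$. If $2^k\ge nw$, the coordinate is the sum of those $z_i$ for which $h(i)$ begins with $k$ zeros. Otherwise it is zero. The new length is $2^K$ with $K\ge8K_1$.

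A nonzero word of weight at most $w$ has an image of relative weight at most $1/n$. The image is nonzero, because $k=K_1$ and an injective $h$ can isolate any position. For a word of weight $w'\ge nw$, take $k$ with $2w'\le2^k<4w'$. By pairwise independence, exactly one position of its support is selected with probability at least $1/8$. Its image has relative weight at least $1/(8K_1)$.
\end{proof}

Fix an extension $\F$ of $\F_q$ with $K^2\le|\F|\le qK^2$, and let $\Tr:\F\to\F_q$ be the trace. Let $\mathcal Z\subseteq\F^{2^K}$ be the span of this code. Write $\mathcal Z=\ker B$ for a square matrix $B$ indexed by $\{0,1\}^K$. Tildes denote multilinear extensions. For $z\in\mathcal Z$, form the sum-check polynomials~\cite{lfkn} in the variables $y,x,x'\in\F^K$:
\[
\Sigma_K=\tilde B(y,x)\,\tilde z(x'),\qquad \Sigma_{i-1}=\sum_{b\in\{0,1\}}\Sigma_i\big|_{x_i=x_i'=b}.
\]
Then $\Sigma_0=\widetilde{Bz}=0$. With new variables $t=(t_*,t_0,\dots,t_K)$, put $P_z=t_*\tilde z(x')+\sum_it_i\Sigma_i$. This is a multilinear polynomial in $N=4K+2$ variables $p=(t,y,x,x')$.

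Replace each monomial $\prod_{i\in I}p_i$ of $P_z$ by the principal minor $\det Z_{I,I}$ of an $N\times N$ matrix $Z$, and call the result $G_z(Z)$. It has degree at most $N$, is linear in $z$, and satisfies $G_z(\diag p)=P_z(p)$.

For any polynomial $G$ in $Z$, put $P(p)=G(\diag p)$. Let $P_*$ and $P_i$ be the restrictions of $P$ in which $t$ is the corresponding unit vector, and put $f(x')=P_*(0,0,x')$.

\begin{lemma}\label{lem:ident}
A polynomial $G$ equals $G_z$ for some $z\in\mathcal Z$ if and only if it satisfies the following polynomial identities.
\begin{enumerate}[label=\textup{(I\arabic*)},nosep]
\item $G(Z+s\,uv^\top)=(1-s)G(Z)+sG(Z+uv^\top)$.
\item $G(\Delta Z)=G(Z\Delta)$ for diagonal $\Delta$.
\item $P=t_*f(x')+t_K\tilde B(y,x)f(x')+\sum_{i=1}^Kt_{i-1}\sum_{b\in\{0,1\}}P_i|_{x_i=x_i'=b}$.
\item $P_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minors are affine along rank-one directions, and the other identities hold for $G_z$ by construction.

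The converse begins with the classical description of rank-one affine functions~\cite{ball}, which we verify over $\F$. Taking $u$ or $v$ to be a unit vector in (I1) shows that each monomial of $G$ uses each row and each column at most once. By (I2), its set of rows equals its set of columns. Now let $u$ and $v$ be the indicator vectors of pairs $\{i,k\}$ and $\{i',k'\}$. The coefficient of $s^2$ in (I1) gives $(\partial_{ii'}\partial_{kk'}+\partial_{ik'}\partial_{ki'})G=0$. So exchanging two columns in a monomial negates its coefficient.

Hence $G$ is a combination of principal minors, and it is determined by the multilinear polynomial $P$. Let $z$ list the values of $f$ on $\{0,1\}^K$. Then (I3) gives $P_i=\Sigma_i$ by downward induction, and so $P=P_z$. Finally (I4) gives $Bz=0$.
\end{proof}

Let $V$ be the $\F$-dual of $\mathcal Z$, and write $[Z]\in V$ for the functional $z\mapsto G_z(Z)$. Call a vector \emph{sparse} if it is given as a sum of $\plog n$ terms $c[Z]$. Each coordinate functional $e_i:z\mapsto z_i$ has the form $[Z]$ with $Z$ diagonal.

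Let $Z(s)$ be a uniformly random polynomial curve of degree at most $R$ with $Z(0)=Z$, where $R$ is a constant. Interpolation at distinct nonzero points $s_a$ gives
\begin{equation}\label{eq:self}
[Z]=\sum_{a=1}^{RN+1}\beta_a[Z(s_a)].
\end{equation}
Any $R$ of the matrices on the right are independent and uniform. We call this substitution \emph{self-correction of order $R$}.

\subsection{Testing additivity}

\begin{lemma}\label{lem:linear}
For every sparse $x\in V$ one can construct a distribution on pairs $(v,w)$ of sparse vectors with the following property. If the formula is unsatisfiable, every $\chi:V\to\T$ satisfies
\[
|\chi(x)-1|\le\plog n\cdot\Big(\E|\chi(v+w)-\chi(v)\chi(w)|+\E_{c,i}|\chi(ce_i)-1|\Big),
\]
where $c\in\F$ and $i\in\{0,1\}^K$ are uniform.
\end{lemma}

\begin{proof}
Draw the following batch of valid equations in $V$, and include all their $\F$-multiples.
\begin{enumerate}[label=(\alph*),nosep]
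\item For a uniform $Z$, all equations $c[Z]+c'[Z]=(c+c')[Z]$.
\item For uniform $Z,Z'$, the equations that interpolate each $[Z+sZ']$ from $N+1$ fixed values of $s$.
\item The equations given by (I1)--(I4) at uniform values of their variables, with each term self-corrected to order $1$.
\item The self-correction of $e_i$ to order $1$, for a uniform $i$.
\item The self-correction of $x$ to order $1$.
\end{enumerate}
For each equation $v_1+\dots+v_k=v$, list the pairs $(v_1+\dots+v_{a-1},\,v_a)$ for $1\le a\le k$. For each summand or partial sum $u$, also list the pairs $(bu,u)$ with $b\in\F_q$. Output a uniform pair from this list, which has length $\plog n$.

Let $\delta$ be the bracket in the lemma. Let $e^{2\pi\mathrm i\hat\chi(u)/q}$ be a $q$-th root of unity nearest to $\chi(u)$, with $\hat\chi(u)\in\F_q$. The distance to this root is at most $|\chi(u)^q-1|$. By telescoping, the latter is at most the total additivity error on the pairs $(bu,u)$. Markov's inequality now shows that, except with probability $\delta\plog n$, the map $\hat\chi$ respects every equation in the batch and vanishes on $0$ and on all multiples of $e_i$.

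Call an event of probability at most $\delta\plog n$ \emph{rare}. We may assume that each rare event below has probability less than $1/K^2$, since otherwise the lemma is trivial.

By (a), except for rare $Z$, the map $c\mapsto\hat\chi(c[Z])$ is additive. It then equals $\Tr(cG'(Z))$ for a unique $G'(Z)\in\F$. Define $G'$ arbitrarily elsewhere. Every matrix occurring in (b) and (c) is marginally uniform, so $G'$ satisfies those equations except rarely.

We use the low-degree test of Friedl and Sudan~\cite{fs}. It applies when $|\F|$ is at least a large constant times $N$. If a function has degree at most $N$ on all but a fraction $\eta\le1/10$ of lines, the test shows that it agrees with a polynomial of total degree at most $N$ outside a fraction $2\eta$ of points. By (b), therefore, $G'$ agrees with such a polynomial $G$ except rarely.

By (c), $G$ satisfies (I1)--(I4) at most values of their variables. These identities have degree $O(K)$, so by the Schwartz--Zippel lemma they hold identically. Lemma~\ref{lem:ident} gives $G=G_z$ with $z\in\mathcal Z$. By (d), except for rare $i$ we have $\Tr(cz_i)=\hat\chi(ce_i)=0$ for all $c$. So $z$ has relative weight below $1/K$, and hence $z=0$. By (e), $\hat\chi(x)=0$. Thus $|\chi(x)-1|\le|\chi(x)^q-1|\le\delta\plog n$.
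\end{proof}

\subsection{The probe system}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
All probes take values in $V$, and $\Omega$ is the set of values that occur. Their domains are different $\F_q$-spaces. Composing with linear surjections from one space $H$ of size $\plog n$ changes none of the quantities we use. Choose $R$ with $2(1-1/q)^R\le\lambda/2$.

\paragraph{Step 1: Top probes.}
For uniform $Z,u,v$, define a \emph{line probe} on $\F^2$ by
\[
\phi(c,c')=(c-c')[Z]+c'[Z+uv^\top].
\]
By (I1), this equals $c[Z+(c'/c)uv^\top]$ when $c\ne0$.

Given $\xi:V\to\mathbb C$, put $\xi_0(Z)=\E_{c\ne0}\,\xi(c[Z])$. The average of $\xi\circ\phi$ over $c\ne0$ is $\E_s\xi_0(Z+suv^\top)$. The random walk that adds $suv^\top$ has eigenvalue $\Pr[sAv=0]\le2/|\F|$ at the character indexed by a matrix $A\ne0$. The event $c=0$ has probability $1/|\F|$. Treating the two parts separately with Cauchy--Schwarz gives
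\[
\E_\phi|\E_h\xi(\phi(h))|^2\le\frac4{|\F|}\,\E|\xi(\phi(h))|^2\qquad\text{whenever }\E\xi_0=0.
\]
By the Courant--Fischer theorem, line probes are $(4/|\F|)$-expanding.

A \emph{top probe} is the sum of $R$ independent line probes, with domain $\F^{2R}$. Top probes are an image of a product system, so they are also $(4/|\F|)$-expanding.

\paragraph{Step 2: Test probes.}
For $g:V\to\T$, write $\partial_vg(x)=g(x+v)\overline{g(x)}$. We define distributions $\mathcal D_k$ on tuples $(x,v_1,\dots,v_k)$ of sparse vectors, and put
\[
\mathrm{err}_k(g)=\E_{\mathcal D_k}|\partial_{v_1}\cdots\partial_{v_k}g(x)-1|.
\]
Under $\mathcal D_1$, we take $x=0$ and let $v_1$ be a random point of a top probe. To sample $\mathcal D_{k+1}$, sample $\mathcal D_k$ and replace $v_1$ by the pair $(v,w)$ that Lemma~\ref{lem:linear} supplies for it. Also put
\[
\mathrm{noise}_k(g)=\E|g(y+ce_i)-g(y)|.
\]
Here $(x,v_1,\dots,v_k)\sim\mathcal D_k$, the point $y$ is $x$ plus the sum of a uniform subset of $v_2,\dots,v_k$, and $c,i$ are uniform.

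Apply Lemma~\ref{lem:linear} to $\chi(v)=\partial_v\partial_{v_2}\cdots\partial_{v_k}g(x)$. Its additivity error at $(v,w)$ is $|\partial_v\partial_w\partial_{v_2}\cdots\partial_{v_k}g(x)-1|$. Also, $|\chi(ce_i)-1|$ is at most the sum of $|g(y+ce_i)-g(y)|$ over the $2^{k-1}$ choices of $y$. In the unsatisfiable case this gives $\mathrm{err}_k\le\plog n\,(\mathrm{err}_{k+1}+\mathrm{noise}_k)$, and hence
\begin{equation}\label{eq:tests}
\mathrm{err}_1(g)\le\plog n\cdot\Big(\mathrm{err}_j(g)+\sum_{k<j}\mathrm{noise}_k(g)\Big).
\end{equation}

Let $\mu_0$ be the uniform mixture of the following $j$ kinds of \emph{test probes} on $\F_q^j$.
\begin{itemize}[nosep]
\item The \emph{cube probe} $\phi(h)=x+\sum_ah_av_a$, with $(x,v_1,\dots,v_j)\sim\mathcal D_j$.
\item For each $k<j$, the \emph{noise probe} with $\phi(0)=y+ce_i$ and $\phi(h)=y$ for $h\ne0$, sampled as in $\mathrm{noise}_k$.
\end{itemize}

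\paragraph{Step 3: Splitting probes.}
Take a random point of a test probe, and self-correct each of its terms independently to order $R$. This gives a list $\mathcal L_0$ of $\plog n$ terms $c[Z]$. Any $R$ of its matrices are independent and uniform.

Given $\mathcal L_{i-1}$, stop if its length $w$ is at most $R$. Otherwise cut it into $R$ consecutive pieces of length at least $\lfloor w/R\rfloor$, with sums $x_1,\dots,x_R$. Define the \emph{splitting probe} $\phi_i(h)=\sum_ah_ax_a$ on $\F_q^R$, and draw $h$ uniformly. If every $h_a$ is nonzero, stop. Otherwise form $\mathcal L_i$ by deleting the pieces with $h_a=0$ and multiplying each other piece by $h_a$. Its sum is $\phi_i(h)$.

Each round multiplies the length by at most $1-1/(2R)$, so there are at most $\ell=O(\log\log n)$ rounds. The deletions do not depend on the matrices, so $R$-wise independence persists. Let $\mu_i$ be the law of $\phi_i$ on the event that it is defined. It has total mass at most one.

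\paragraph{Step 4: Expansion.}
For $\xi:V\to\mathbb C$, put
\[
\mathsf N_i=\int\E_h|\xi(\phi(h))|^2\,d\mu_i,\qquad \mathsf Q_i=\int|\E_h\xi(\phi(h))|^2\,d\mu_i .
\]
Define $\mathsf N_{\rm top}$ and $\mathsf Q_{\rm top}$ in the same way for the law $\mu_{\rm top}$ of top probes. Let $\Theta_i$ be the expectation of $|\xi(\text{sum of }\mathcal L_i)|^2$, counted as zero when $\mathcal L_i$ is undefined.

We have $\mathsf Q_0\le\Theta_0$. For $i\ge1$, separate the vectors $h$ with no zero entry, which have probability $(1-1/q)^R$. Cauchy--Schwarz then gives, for all $i\ge0$,
\begin{equation}\label{eq:Q}
\mathsf Q_i\le\tfrac\lambda2\,\mathsf N_i+2\Theta_i .
\end{equation}
If $\mathcal L_i$ is longer than $R$, its sum is $\phi_{i+1}(1,\dots,1)$. Otherwise its matrices are independent and uniform, so its sum is the value of a random top probe at one of its $|\F|^{2R}$ arguments. With $\mathsf N_{\ell+1}=0$, we obtain
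\begin{equation}\label{eq:Theta}
\Theta_i\le q^R\,\mathsf N_{i+1}+|\F|^{2R}\,\mathsf N_{\rm top}.
\end{equation}

Set $w_i=(4q^R/\lambda)^i$ and $w_{\rm top}=(8/\lambda)|\F|^{2R}\sum_{i=0}^{\ell}w_i$. Let $\mu$ be the probability measure proportional to $w_{\rm top}\mu_{\rm top}+\sum_iw_i\mu_i$. If $\xi$ has mean zero under top probes, then~\eqref{eq:Q}, \eqref{eq:Theta} and Step 1 give
\[
w_{\rm top}\mathsf Q_{\rm top}+\sum_iw_i\mathsf Q_i\le\Big(\frac4{|\F|}+\frac\lambda4\Big)w_{\rm top}\mathsf N_{\rm top}+\lambda\sum_iw_i\mathsf N_i .
\]
By the Courant--Fischer theorem, $\mu$ is $\lambda$-expanding for large $n$. Top probes have probability at least $1-\lambda/8$. Since $\ell=O(\log\log n)$, test probes have probability at least $1/\plog n$.

\paragraph{Step 5: The satisfiable case.}
Let $z\ne0$ be a word of relative weight at most $1/n$, and put $\sigma(v)=\Tr(v(z))$. This map is $\F_q$-linear, so $\sigma\circ\phi$ is affine for every top, splitting and cube probe. On a noise probe it is constant unless $z_i\ne0$, which has probability at most $1/n$. On a top probe it is nonconstant whenever the first line has $G_z(Z)\ne0$. Since $G_z\ne0$, this has probability at least $1-N/|\F|$. This proves (i).

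\paragraph{Step 6: The unsatisfiable case.}
Let $g:\Omega\to\T$ satisfy $\|g\|_{U^j}\ge1-\kappa$, and extend it arbitrarily to $V$. The product $W$ of its values over a random cube, with the usual conjugations, satisfies $\E|W-1|^2\le2^{j+1}\kappa$.

A random cube in $\F_q^j$ has base point $0$ and the unit vectors as directions with probability $q^{-j(j+1)}$. Given this event, the mean of $|W-1|$ is $\mathrm{err}_j(g)$ for cube probes, and $\mathrm{noise}_k(g)$ for noise probes of kind $k$. By~\eqref{eq:tests}, $\mathrm{err}_1(g)\le\sqrt\kappa\,\plog n$. This is at most $\lambda/8$ for a suitable $\kappa=1/\plog n$.

Finally, $\mathrm{err}_1(g)$ is the mean of $|g-g(0)|$ under top probes, and all other probes have total probability at most $\lambda/8$. Hence
\[
\Var g\le\E|g-g(0)|^2\le2\cdot\frac\lambda8+4\cdot\frac\lambda8\le\lambda .
\]
This proves (ii).
\end{proof}

\end{document}
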